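\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\LARGE\bf Robust Simulation Based Inference\\[.15cm] Without Loss of Efficiency}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\em When a simulator is misspecified, we can still make inferences about the projection parameter, which indexes the model distribution closest to the truth in some discrepancy. The usual discrepancies force a choice. The Hellinger distance is efficient when the model is right, but inference for its projection relies on the smoothness of unknown densities. The maximum mean discrepancy (MMD) needs no smoothness, but it is inefficient. We show that the choice can be avoided. We construct a single discrepancy, depending on neither the model nor the sample size, together with a simulation based confidence set for its projection. The set has asymptotic coverage uniformly over all distributions and all simulators. At every correctly specified regular model it is asymptotically the Wald ellipsoid given by the Fisher information. Its diameter is of order $n^{-1/2}$ uniformly over a weak neighborhood of the model. The discrepancy differs from the MMD by a factor that can be made to grow arbitrarily slowly near zero, and we prove that a bounded factor is not enough.}
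\end{quote}

\tableofcontents

\section{Introduction}

In simulation based inference (SBI), the model $\{P_\theta:\theta\in\Theta\}$, $\Theta\subset\mathbb R^d$, is available only as a program that generates draws. The data $Y_1,\ldots,Y_n$ come from a distribution $P$ that is rarely one of the $P_\theta$. \citet{tvw} handle this by fixing a discrepancy $D$ and building confidence sets for the projection parameter
$$
\theta^*\in\argmin_{\theta\in\Theta}D(P,P_\theta).
$$
They compare three discrepancies and find that none is best on all counts. The Hellinger distance is efficient when the model is correct \citep{beran}, but their analysis of it needs smooth density ratios, estimated faster than $n^{-1/4}$. The power divergence \citep{bhhj} uses the same conditions and is inefficient. The MMD \citep{briol,cherief} is computed directly from samples, and it too is inefficient. Their confidence sets are also conservative. In their correctly specified Gaussian example, the relative fit intervals are more than three times as long as the likelihood intervals.

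Is there a discrepancy that has the advantages of both the Hellinger distance and the MMD? We want one function $D(P,Q)$, chosen without reference to the model or to $n$, so that the target does not move as data accumulate. The confidence set should cover this target whatever $P$ and the simulator may be. And if the simulator is correct and regular, the set should be as small as the one we would get from the likelihood.

These requirements seem to conflict. To be efficient for every model, $D$ must respond to arbitrarily fine changes in a density, and a finite sample cannot detect such changes. But $D$ only has to respond to them in the limit as $Q$ approaches $P$. So we let the resolution at which $D$ compares two distributions be set by the value of $D$ itself.

There are many efficient estimators that avoid the likelihood, including those of \citet{cf}, \citet{nickl} and \citet{kaji}. They use a ridge, a sieve or a class of discriminators that changes with $n$. If such a tuning parameter is held fixed, as in the smoothed disparities of \citet{bl}, the target is fixed but efficiency is lost except in special cases. The $\rho$-estimators of \citet{bbs} are robust, and efficient in regular models, but they use the model densities and their guarantees are risk bounds. On the side of inference, \citet{park} and \citet{tk} use tests of relative fit to cover the minimizer of a given criterion under weak conditions. For the Hellinger distance, \citet{park} cover an approximate projection. Recent work on robust SBI has added further discrepancies, such as robust optimal transport \citep{jacobs}. We know of no earlier discrepancy that meets all the requirements above.

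Our construction has several sources. The ridge discrepancy in Section~\ref{sec:back} is known; see \citet{hbm}, \citet{kss} and \citet{chen}. Defining a distance by a fixed point is familiar from the Prokhorov metric. The idea of gaining efficiency by letting the lack of fit set a tuning constant appears in \citet{gy}, for outlier rejection in regression. Our confidence sets build on relative fit, and \citet{tk} also discuss contracting the initial estimator to make such sets less conservative. The resulting statistic is related to those for misspecified moment models in \citet{hi} and \citet{kz}.

\medskip
{\bf Our Contributions.}

(1) We define a self-tuned kernel discrepancy that can be estimated from samples with no assumptions on either distribution (Section~\ref{sec:disc}).

(2) We give a confidence set for its projection whose asymptotic coverage is uniform over all $P$ and all simulators (Section~\ref{sec:cs}).

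(3) We show that near a regular model the set is asymptotically a Wald ellipsoid of diameter $O(n^{-1/2})$. The set and the minimum discrepancy estimator are efficient when the model is correct (Section~\ref{sec:eff}).

(4) We show that these properties cannot be obtained from a discrepancy that integrates a function of the two densities, or from one that is within constant factors of the MMD (Section~\ref{sec:neg}).

\medskip
We begin with some background. All proofs are in Appendix~\ref{app}.

\section{Kernel Distances and Density Ratios}\label{sec:back}

The data are iid in $\mathbb R^p$, with empirical distribution $P_n$. We write $Pf=\int f\,dP$. Let $K$ be a continuous positive definite kernel with $K(y,y)\le1$, let $\cH$ be its reproducing kernel Hilbert space, and let $K_y=K(y,\cdot)$. We assume that $\cH$ is dense in $L_2(Q)$ for every distribution $Q$. The Gaussian and Laplace kernels have this property \citep{sfl}. Define
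$$
\mu_P=\E_P[K_Y],\qquad S_P=\E_P[K_Y\otimes K_Y],
$$
so that $\ip{f}{\mu_P}=Pf$, $\ip{f}{S_Pf}=Pf^2$ and $0\preceq S_P\preceq I$. We abbreviate $\mu_{P_\theta}$ to $\mu_\theta$. Euclidean norms are written $|\cdot|$, and $U^*$ is the adjoint of $U$.

\paragraph{The MMD.} This is $\MMD(P,Q)=\|\mu_P-\mu_Q\|$. By the density assumption, it vanishes only if $P=Q$.

\paragraph{The Ridge Discrepancy.} For $\lambda>0$, let
\begin{equation}\label{eq:ridge}
R_\lambda^2(P,Q)=\|(S_P+\lambda)^{-1/2}(\mu_P-\mu_Q)\|^2
=\max_{f\in\cH}\Bigl\{2(P-Q)f-Pf^2-\lambda\|f\|^2\Bigr\}.
\end{equation}
The maximization is the penalized least squares problem for $1-dQ/dP$, but it makes sense whether or not the ratio exists. For fixed $\lambda$, $R_\lambda$ is equivalent to the MMD. As $\lambda\to0$, $R_\lambda^2$ increases to the $\chi^2$ divergence, whose local form is the Fisher information.

\section{A Self-Tuned Discrepancy}\label{sec:disc}

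Let $\lambda_0(\ep)=1/\log(e+1/\ep)$. A {\em schedule} is a twice continuously differentiable function $\lambda:(0,\infty)\to(0,1]$ such that
\begin{equation}\label{eq:sched}
\lambda(0+)=0,\qquad \lambda\ge\lambda_0,\qquad
0\le\ep\dot\lambda(\ep)\le\lambda(\ep)\lambda_0(\ep),\qquad
\sup_\ep\ep^2|\ddot\lambda(\ep)|<\infty.
\end{equation}
The basic example is $\lambda=\lambda_0$. Fix a schedule. For $P\ne Q$, define $D(P,Q)$ to be the solution $\ep>0$ of
\begin{equation}\label{eq:D}
\ep=R_{\lambda(\ep)}(P,Q),
\end{equation}
and set $D(P,P)=0$. The right side of (\ref{eq:D}) is positive, continuous and nonincreasing in $\ep$, so there is exactly one solution. Distributions that are far apart are compared with a large ridge, and distributions that are close are compared with a small one. From now on $D$ denotes this discrepancy.

\begin{lemma}\label{lem:basic}
(a) If $\rho=\MMD(P,Q)>0$, then $\rho/\sqrt2\le D(P,Q)\le\rho/\sqrt{\lambda(\rho)}$.

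(b) If $\theta^*$ minimizes $D(P,P_\theta)$ and the minimum $\ep^*$ is positive, then $\theta^*$ also minimizes $R_{\lambda(\ep^*)}(P,P_\theta)$.

(c) Let $Q_m$ be the empirical distribution of $m\ge n$ draws from $Q$. There is an absolute constant $C$ such that, for all $P$ and $Q$,
$$
\E|D(P_n,Q_m)-D(P,Q)|\le\frac{C}{\sqrt{n\lambda(n^{-1/2})}}.
$$

(d) For every function $w$ with $w(0+)=0$, there is a schedule with $\lambda\ge w$ near zero.
\end{lemma}

So plugging in empirical distributions estimates $D$ at nearly the parametric rate. This holds in any dimension, even if $P$ has no density.

{\bf Remark:} {\em Let $\mathbf K$ be the Gram matrix of the data, and for $v\in\cH$ let $\mathbf v=(v(Y_1),\ldots,v(Y_n))$. Then
$$
(S_{P_n}+\lambda)^{-1}v=\frac1\lambda\Bigl\{v-\sum_i[(\mathbf K+n\lambda I)^{-1}\mathbf v]_iK_{Y_i}\Bigr\}.
$$
One eigendecomposition of $\mathbf K$ therefore serves for all $\theta$ and all $\lambda$, and (\ref{eq:D}) can be solved by bisection.}

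\section{Confidence Sets for the Projection Parameter}\label{sec:cs}

We invert a test of the hypothesis that $\theta$ minimizes $D(P,P_\theta)$. Suppose that it does, with minimum $\ep^*>0$, and put $A=S_P+\lambda(\ep^*)$. By Lemma~\ref{lem:basic}(b), every competitor $\psi\in\Theta$ satisfies
\begin{equation}\label{eq:relfit}
2\ip{\mu_\psi-\mu_\theta}{A^{-1}(\mu_P-\mu_\theta)}\le\|A^{-1/2}(\mu_\psi-\mu_\theta)\|^2.
\end{equation}
The usual competitor is a preliminary estimator. Its distance from $\theta^*$ is of order $n^{-1/2}$, so the right side of (\ref{eq:relfit}) is as large as the sampling error of the left side, and the test is conservative. We use instead the $2d$ competitors $\theta\pm te_j$, where $t$ is much smaller than $n^{-1/2}$. In a smooth model, the inequalities then reduce to $d$ equations, which we test with a $\chi^2$ statistic. We use the simulations to check that this reduction is accurate, so that smoothness need not be assumed.

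\paragraph{The Test Statistic.} At each parameter value $\psi$ that we visit, we make $m$ iid draws, independently of the data. Let $\tilde P_\psi$ be their empirical distribution and $\tilde\mu_\psi$ its embedding. Set
$$
L=\log n,\qquad \ep_n=\frac1{L\sqrt n},\qquad t=\frac1{L^3\sqrt n},\qquad s=\frac L{\sqrt m},\qquad \tau=L^{-1/4}.
$$
We have not tried to optimize the powers of $L$.

Let $\cX$ be the convex set of pairs $x=(r,S)$, where $r\in\cH$, $\|r\|\le2$, and $S$ is a Hilbert--Schmidt operator with $0\preceq S\preceq I$. We give pairs the norm $(\|r\|^2+\|S\|_{HS}^2)^{1/2}$. Define $R_\lambda(x)=\|(S+\lambda)^{-1/2}r\|$, and define $D(x)$ as in (\ref{eq:D}). Thus $D(P,Q)=D(\mu_P-\mu_Q,S_P)$. Let
$$
\ep_x=\max\{D(x),\ep_n\},\qquad A_x=S+\lambda(\ep_x),\qquad F(x)=A_x^{-1}r,\qquad
a_x=\frac{\dot\lambda(\ep_x)\,\mathbb I\{D(x)>\ep_n\}}{2\ep_x+\dot\lambda(\ep_x)\|F(x)\|^2}.
$$
The floor $\ep_n$ is part of the test and does not alter the target. Given a linear map $U:\mathbb R^d\to\cH$ with columns $u_j$, put $f=F(x)$ and $g_j=A_x^{-1}u_j$, and define
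\begin{equation}\label{eq:phi}
J=U^*A_x^{-1}U,\qquad
\varphi_j(y)=g_j(y)\{1-f(y)\}-a_x\ip{g_j}{f}\{2f(y)-f^2(y)\}.
\end{equation}
Up to centering, $\varphi=(\varphi_1,\ldots,\varphi_d)$ is the influence function of $U^*F(x)$. Its last term accounts for the dependence of the ridge on $P$.

\medskip
\hrule\smallskip
\noindent{\bf Algorithm 1: Local Relative Fit Confidence Set}
\smallskip\hrule\smallskip
\noindent Fix a nonempty finite grid $\cG\subset\Theta$. To test a value $\theta\in\Theta$:
\begin{enumerate}
\item Reject $\theta$ and stop if $D(P_n,\tilde P_\theta)>\min_{\psi\in\cG}D(P_n,\tilde P_\psi)+L^2/\sqrt n$.
\item If some $\theta\pm te_j$ is outside $\Theta$, accept $\theta$ and stop. Otherwise let $\delta_j^\pm=\tilde\mu_{\theta\pm te_j}-\tilde\mu_\theta$. Let $U$ have columns $u_j=(\delta_j^+-\delta_j^-)/(2t)$ and smallest singular value $\sigma$. Let $b=\max_{j,\pm}\|\delta_j^\pm\|$ and $w=\max_j\|\delta_j^++\delta_j^-\|$. Accept $\theta$ and stop unless
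\begin{equation}\label{eq:check}
(b+s)^2+(w+s)\Bigl(\|\mu_{P_n}-\tilde\mu_\theta\|+\frac L{\sqrt n}\Bigr)\le\frac{t\sigma}{L^2\sqrt n}.
\end{equation}
\item Let $\hat x=(\mu_{P_n}-\tilde\mu_\theta,S_{P_n})$. Compute $\hat J$ and $\hat\varphi$ from (\ref{eq:phi}) at $(\hat x,U)$, and let $\hat W=\Var_{P_n}(\hat\varphi)+\tau\hat J$. Accept $\theta$ if and only if
$$
T(\theta)=n\,|\hat W^{-1/2}U^*F(\hat x)|^2\le\chi^2_{d,\alpha},
$$
where $\chi^2_{d,\alpha}$ is the upper $\alpha$ quantile of $\chi^2_d$.
\end{enumerate}
The confidence set $\hat C$ consists of the accepted values.
\smallskip\hrule\medskip

\begin{theorem}\label{thm:cover}
Suppose that $m\ge nL^4$ and that $\cG$ has at most $n^q$ points. There is a sequence $\gamma_n\to0$, depending only on $d$, $q$, $\alpha$ and the schedule, with the following property. For every $P$, every model, and every minimizer $\theta^*$ of $D(P,P_\theta)$,
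$$
\Pr(\theta^*\in\hat C)\ge1-\alpha-\gamma_n.
$$
Also, with probability at least $1-\gamma_n$, every $\theta\in\hat C\cap\cG$ satisfies
\begin{equation}\label{eq:level}
D(P,P_\theta)\le\min_{\psi\in\cG}D(P,P_\psi)+2L^2/\sqrt n.
\end{equation}
\end{theorem}

The model may be unidentified or discontinuous in $\theta$, the minimizer may be on the boundary, and $P$ may be arbitrarily far from the model.

\section{Efficiency}\label{sec:eff}

Regularity matters only for the size of $\hat C$. We call the model {\em regular at} $\theta_0$ if the following hold.

(R1) $\Theta$ is compact, $\theta\mapsto\mu_\theta$ is continuous, and $P_\theta\ne P_{\theta_0}$ for $\theta\ne\theta_0$.

(R2) $\theta_0$ is an interior point, $\theta\mapsto\mu_\theta$ has three continuous derivatives near $\theta_0$, and its derivative $\dot\mu_{\theta_0}$ has rank $d$.

These conditions ask for no smoothness in $y$. Given $P$ and its projection $\theta^*$, let $\ep^*=D(P,P_{\theta^*})$ and $x^*=(\mu_P-\mu_{\theta^*},S_P)$. Let $J$ and $\varphi$ be given by (\ref{eq:phi}) at $(x^*,\dot\mu_{\theta^*})$, and define
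$$
H_{jk}=J_{jk}-\ip{\partial_j\partial_k\mu_{\theta^*}}{F(x^*)},\qquad
W=\Var_P(\varphi)+\tau J,\qquad \Sigma=H^{-1}WH^{-1}.
$$
Let $\hat\theta$ be a measurable minimizer of $D(P_n,P_\theta)$, and let
$$
\mathcal E(c)=\{\theta:\ n(\theta-\hat\theta)^T\Sigma^{-1}(\theta-\hat\theta)\le c\}.
$$

\begin{theorem}\label{thm:shape}
Let the model be regular at $\theta_0$. Suppose that $\cG$ has at most $n^q$ points, that each point of $\Theta$ is within $t$ of $\cG$, and that
\begin{equation}\label{eq:m}
m\ge n\{1+n(\ep^*)^2\}L^{18}.
\end{equation}
There are constants $\rho_1>0$ and $C$ such that the following hold uniformly over all $P$ with $\rho=\MMD(P,P_{\theta_0})\le\rho_1$.

(a) The projection is unique and $|\theta^*-\theta_0|\le C\rho/\sqrt{\lambda(\rho)}$, where the bound is read as zero if $\rho=0$.

(b) $\Sigma\preceq CI$ for large $n$, and
$$
\hat\theta=\theta^*+H^{-1}(P_n-P)\varphi+o_P(n^{-1/2}).
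$$
The minimizer of $T$ over $\hat C\cap\cG$, which uses the model only through simulations, has the same expansion.

(c) For every $\gamma>0$, with probability tending to one,
$$
\mathcal E(\chi^2_{d,\alpha}-\gamma)\cap\cG\ \subset\ \hat C\cap\cG\ \subset\ \mathcal E(\chi^2_{d,\alpha}+\gamma).
$$
\end{theorem}

So the accepted grid points form a set of diameter $O(n^{-1/2})$, uniformly over a fixed neighborhood that includes discrete and contaminated distributions. For a fixed $P$ in this neighborhood with $\ep^*>0$, $\Sigma$ converges to the sandwich covariance of $\hat\theta$. The next result describes $\Sigma$ at and near the model.

\begin{theorem}\label{thm:eff}
In the setting of Theorem~\ref{thm:shape}, suppose that the model is also differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and Fisher information $I_0$.

(a) If $P=P_{\theta_0}$, then $\theta^*=\theta_0$, $\Sigma\to I_0^{-1}$, and
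$$
\sqrt n(\hat\theta-\theta_0)=\frac1{\sqrt n}\sum_iI_0^{-1}\dot\ell(Y_i)+o_P(1).
$$

(b) If $P=P^{(n)}$ converges weakly to $P_{\theta_0}$, at any rate, then $\Sigma\preceq(1+o(1))I_0^{-1}$.
\end{theorem}

By (a), the protection in Theorem~\ref{thm:cover} costs nothing to first order when the simulator is right. In that case (\ref{eq:m}) asks for only $nL^{18}$ draws per parameter value. By (b), the sets remain this small under any perturbation that vanishes in the weak topology.

\section{Limits of the Usual Discrepancies}\label{sec:neg}

We now show that the entries ``No'' in Table~\ref{tab} for coverage, and for the efficiency of the MMD, are properties of the discrepancies themselves.

\begin{table}[t]
\centering
\begin{tabular}{l|ll}
 & efficient? & shrinking sets with assumption-free coverage?\\ \hline
Hellinger & Yes (with smooth densities) & No\\
Power Divergence & No & No\\
MMD & No & Yes\\
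Self-Tuned & Yes & Yes
\end{tabular}
\caption{\em The three discrepancies studied by \citet{tvw}, and the discrepancy (\ref{eq:D}).}
\label{tab}
\end{table}

\paragraph{Integral Discrepancies.} Consider $\int\Gamma(p(y),q(y))\,dy$, where $\Gamma$ is continuous on $(0,\infty)^2$, zero on the diagonal and positive elsewhere. This includes the Hellinger, power and Kullback--Leibler divergences. For $|\theta|\le1/2$, let $p_\theta$ equal $1+\theta$ on $[0,1/2)$ and $1-\theta$ on $[1/2,1]$. The next result adapts the indistinguishability argument of \citet{donoho} to simulators.

\begin{theorem}\label{thm:integral}
For each integral discrepancy there is a fixed $\theta'\ne0$ with the following property. Consider a confidence set based on $n$ observations and a bounded number of adaptively chosen simulations. Suppose that it covers each projection parameter with probability at least $1-\alpha$ whenever $P$ and all the model distributions have densities on $[0,1]$ between $1/4$ and $9/4$. Then, for the model $p_\theta$ and the true density $p_0$, it contains $\theta'$ with probability at least $1-\alpha$.
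\end{theorem}

\paragraph{Discrepancies Equivalent to the MMD.} By Lemma~\ref{lem:basic}(a) and (d), the ratio $D/\MMD$ can be made to grow as slowly as we like near zero. It cannot be kept bounded. This follows from the bias bound for minimum distance estimators in \citet{dl}, and we include the short proof.

\begin{theorem}\label{thm:bounded}
Suppose that $c\,\MMD\le D'\le C\,\MMD$ for constants $0<c\le C<\infty$. In the model $N(\theta,1)$, $|\theta|\le1$, no minimizer $\hat\theta$ of $D'(P_n,P_\theta)$ satisfies $\hat\theta=\overline Y+o_P(n^{-1/2})$ at $\theta=0$.
\end{theorem}

\section{Examples}

If $\theta\mapsto p_\theta$ has three continuous derivatives as a map into $L_1$, then so does $\theta\mapsto\mu_\theta$, since the embedding is a bounded linear map. The rank condition follows from nonsingular Fisher information, because a score orthogonal to $\cH$ is zero.

\paragraph{Gaussian Location and Scale.} On a compact parameter set with positive scales, this model is regular at every interior point. When it is correct, Algorithm 1 asymptotically reproduces the likelihood ellipse from simulations alone. Now take $\lambda=\lambda_0$ and replace a small fraction $\eta$ of the distribution by arbitrary outliers. The projection moves by $O(\eta\sqrt{\log(1/\eta)})$, and the confidence set still has diameter $O(n^{-1/2})$. If the data are rounded to a fine grid, the Hellinger distance to every $P_\theta$ takes its maximum value, but Theorem~\ref{thm:shape} still applies.

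\paragraph{Gaussian Mixtures.} Consider two components with a common variance. On a compact set where the means are distinct and ordered and the weights and variance are positive, Theorem~\ref{thm:eff} applies at interior points. If the means are allowed to coincide, the parameters are not identified. Theorem~\ref{thm:cover} continues to hold for the same algorithm, and (\ref{eq:level}) limits how badly an accepted mixture can fit.

\section{Conclusion}

A single discrepancy can be efficient at every regular model and still have a projection that can be covered without assumptions. It is enough to take the kernel least squares criterion and tie the ridge to the discrepancy it produces.

Our results are first order and asymptotic. The remainder bounds in the proofs decay like powers of $1/\log n$, and we have not studied finite sample behavior numerically. Coverage is uniform over models, while efficiency is proved one model at a time. Under fixed misspecification, the bound on the diameter uses about $n^2$ draws per parameter value, although coverage does not. Two questions remain open: whether a ridge that is a power of $\ep$ can give similar uniform results, and how far common random numbers can reduce the number of draws.

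\appendix
\section{Proofs}\label{app}

Constants $c,C>0$ may change from line to line. Until the proof of Theorem~\ref{thm:shape}, they depend at most on $d$ and the schedule. We prove uniform statements along an arbitrary sequence of admissible problems, and $O_P$ and $o_P$ refer to that sequence. After Lemma~\ref{lem:basic}, we take $n$ large enough that $\lambda(\ep_n)\ge1/L$, so that $L^{-1}I\preceq A_x\preceq2I$. We often use
\begin{equation}\label{eq:small}
\ep/\lambda(\ep)\le\ep/\lambda_0(\ep)\le C\sqrt{\lambda_0(\ep)},\qquad0<\ep\le3.
\end{equation}
Let $\Phi(y)=(K_y,K_y\otimes K_y)$ and $\Delta=(P_n-P)\Phi$. Since $\|\Phi\|^2\le2$, we have $\E\|\Delta\|^2\le2/n$.

\paragraph{Proof of Lemma~\ref{lem:basic}.}
(a) For $x=(r,S)\in\cX$ with $\rho=\|r\|>0$, we have $\rho/\sqrt2\le R_\lambda(x)\le\rho/\sqrt\lambda$ when $\lambda\le1$. This gives the lower bound. If $D\ge\rho$, then $D\le\rho/\sqrt{\lambda(D)}\le\rho/\sqrt{\lambda(\rho)}$. If $D<\rho$, the upper bound is trivial. Also $D^2\lambda_0(D)\le4$, so $D\le3$ on $\cX$.

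(b) The function $\ep-R_{\lambda(\ep)}(x)$ is strictly increasing. So, for $\ep>0$,
\begin{equation}\label{eq:mono}
D(x)\ge\ep\iff R_{\lambda(\ep)}(x)\ge\ep,\qquad
D(x)\le\ep\iff R_{\lambda(\ep)}(x)\le\ep.
\end{equation}
Hence $R_{\lambda(\ep^*)}(P,P_\theta)\ge\ep^*=R_{\lambda(\ep^*)}(P,P_{\theta^*})$ for all $\theta$.

(c) We show that, for $0<\beta\le3$ and $x,x'\in\cX$,
\begin{equation}\label{eq:lip}
|\max\{D(x),\beta\}-\max\{D(x'),\beta\}|\le C\|x-x'\|/\sqrt{\lambda(\beta)}.
\end{equation}
Call the two maxima $\ep$ and $\ep'$, suppose that $\ep'>\ep$, and write $\lambda=\lambda(\ep)$. Then $\ep'=D(x')\le R_\lambda(x')$ and $R_\lambda(x)\le\ep$. Since $S+\lambda\preceq(1+\|S-S'\|/\lambda)(S'+\lambda)$,
$$
\ep'\le\ep\Bigl(1+\frac{\|S-S'\|}{\lambda}\Bigr)^{1/2}+\frac{\|r-r'\|}{\sqrt\lambda}
\le\ep+\frac{\ep}{2\lambda}\|S-S'\|+\frac{\|r-r'\|}{\sqrt\lambda}.
$$
With (\ref{eq:small}), this proves (\ref{eq:lip}). In particular $D$ is continuous on $\cX$. For (c), take $\beta=n^{-1/2}$ and use the bounds $\E\|\Delta\|\le\sqrt{2/n}$ and $\E\|\mu_{Q_m}-\mu_Q\|\le m^{-1/2}$.

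(d) Differentiation gives $\ep\dot\lambda_0=\lambda_0^2/(1+e\ep)$ and $\ep^2|\ddot\lambda_0|\le C\lambda_0^2$, so $\lambda_0$ is a schedule. For $b_j\downarrow0$, let
$$
\zeta(z)=\sum_{j\ge1}2^{-j}\frac{(1+b_j)z}{z+b_j},\qquad0<z\le1.
$$
Then $\zeta(0+)=0$, $z\le\zeta(z)\le1$, $0\le z\dot\zeta\le\zeta$ and $z^2|\ddot\zeta|\le\zeta$. By the chain rule, $\zeta\circ\lambda_0$ satisfies (\ref{eq:sched}). Choose $b_j<1$ so that $w(\ep)\le2^{-j-2}$ whenever $\lambda_0(\ep)\le b_j$. Since $\zeta\ge2^{-j-2}$ on $[b_{j+1},b_j]$, we get $\zeta\circ\lambda_0\ge w$ near zero. $\Box$

\medskip
The main technical step is a linearization of $F$ that holds uniformly on $\cX$. This includes the points near $r=0$, where $D$ is not smooth. With $f=F(x)$, define the linear map
$$
\dot F_x(v,B)=A_x^{-1}\Bigl\{v-Bf-a_x\bigl(2\ip fv-\ip f{Bf}\bigr)f\Bigr\}.
$$
Then the function in (\ref{eq:phi}) is $\varphi(y)=U^*\dot F_x\Phi(y)$.

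\begin{lemma}\label{lem:lin}
Let $x,x'\in\cX$, and write $\ep=\ep_x$, $A=A_x$ and $f=F(x)$.

(a) We have $\|A^{1/2}f\|\le\ep$ and, for every $z=(v,B)$,
\begin{equation}\label{eq:main}
\|A^{1/2}\dot F_xz-A^{-1/2}v\|\le C\sqrt{\lambda_0(\ep)}\,\|z\|.
\end{equation}
In particular, $\|A^{1/2}\dot F_x\|\le C\sqrt L$ and $\|\dot F_x\|\le CL$.

(b) $\|F(x')-F(x)\|\le CL\|x'-x\|$.

(c) If $\|x'-x\|\le L^4/\sqrt n$, then
\begin{gather*}
\|A^{1/2}A_{x'}^{-1}A^{1/2}-I\|\le CL^{-1/4},\qquad
\|A^{1/2}(\dot F_{x'}-\dot F_x)\|\le CL^{-1/4},\\
\|A^{1/2}\{F(x')-F(x)-\dot F_x(x'-x)\}\|\le CL^{-1/4}\|x'-x\|.
\end{gather*}
\end{lemma}

\noindent{\bf Proof.}
(a) Write $\lambda=\lambda(\ep)$ and $\lambda_0=\lambda_0(\ep)$. By (\ref{eq:mono}), $\|A^{1/2}f\|=R_\lambda(x)\le\ep$. So $\|f\|\le\ep/\sqrt\lambda\le C$ and $\|A^{-1/2}Bf\|\le(\ep/\lambda)\|z\|$. By (\ref{eq:sched}), $a_x\le\lambda\lambda_0/(2\ep^2)$. The term of $A^{1/2}\dot F_xz$ that contains $a_x$ therefore has norm at most
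$$
\frac{\lambda\lambda_0}{2\ep^2}\cdot\frac{C\ep}{\sqrt\lambda}\|z\|\cdot\frac\ep\lambda
\le\frac{C\lambda_0}{\sqrt\lambda}\|z\|\le C\sqrt{\lambda_0}\,\|z\|.
$$
Together with (\ref{eq:small}), this proves (\ref{eq:main}).

(b) Consider the segment from $x$ to $x'$, with direction $(v,B)=x'-x$. By (\ref{eq:lip}), $\ep$ and hence $F$ are Lipschitz along it. Take an interior point of the segment where $\ep$ has a derivative $\dot\ep$. If $D\le\ep_n$ there, then $\ep$ is at its minimum and $\dot\ep=0$. Otherwise $\ep^2=\ip r{A^{-1}r}$ nearby, and differentiation gives
$$
(2\ep+\dot\lambda\|f\|^2)\,\dot\ep=2\ip fv-\ip f{Bf}.
$$
In both cases the derivative of $F$ at that point is $A^{-1}(v-Bf-\dot\lambda\dot\ep f)=\dot F(v,B)$. Hence
\begin{equation}\label{eq:int}
F(x')-F(x)=\int_0^1\dot F_{x+u(x'-x)}(x'-x)\,du,
\end{equation}
and (b) follows from (a).

(c) Let $\ep'=\ep_{x'}$ and $A'=A_{x'}$. By (\ref{eq:lip}), $|\ep'-\ep|\le CL^{9/2}/\sqrt n$. By (\ref{eq:sched}),
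$$
\Bigl|\log\frac{\lambda(\ep')}{\lambda(\ep)}\Bigr|\le\Bigl|\int_\ep^{\ep'}\frac{\lambda_0(u)}u\,du\Bigr|\le\frac{C\log L}L.
$$
To see the last inequality, suppose first that $\ep\le n^{-1/4}$. Then $\lambda_0\le C/L$ on the range of integration, and $L^{-6}\le\ep'/\ep\le L^6$ because both numbers are at least $\ep_n$. If instead $\ep>n^{-1/4}$, the integral is at most $CL^{9/2}n^{-1/4}$. It follows that
$$
\|A^{-1/2}(A'-A)A^{-1/2}\|\le L\|S'-S\|+\frac{|\lambda(\ep')-\lambda(\ep)|}{\lambda(\ep)}\le\frac{C\log L}L.
$$
So $\|A^{1/2}A'^{-1}A^{1/2}-I\|\le C(\log L)/L$. This gives the first bound, and also $\|A^{1/2}A'^{-1/2}\|\le2$.

For the second bound, suppose that $\ep\le e^{-\sqrt L}$. Then $\lambda_0(\ep)$ and $\lambda_0(\ep')$ are at most $CL^{-1/2}$. Applying (\ref{eq:main}) at both $x$ and $x'$,
$$
\|A^{1/2}(\dot F_{x'}-\dot F_x)\|\le\|A^{1/2}A'^{-1}A^{1/2}-I\|\,\|A^{-1/2}\|+CL^{-1/4}
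\le\frac{C\log L}{\sqrt L}+CL^{-1/4}.
$$
Now suppose that $\ep>e^{-\sqrt L}$. Then $\ep'>e^{-\sqrt L}/2$, and the floor is inactive at both points. The map $\dot F$ is a fixed polynomial expression in $r$, $A^{-1}$, $\dot\lambda(\ep)$ and $(2\ep+\dot\lambda\|f\|^2)^{-1}$. By (\ref{eq:sched}) and (\ref{eq:lip}), each of these is bounded by $e^{C\sqrt L}$ at both points, and its two values differ by at most $e^{C\sqrt L}/\sqrt n$. So $\|\dot F_{x'}-\dot F_x\|\le e^{C\sqrt L}/\sqrt n\le L^{-1/4}$ for large $n$.

The third bound follows from the second and (\ref{eq:int}). $\Box$

\begin{lemma}\label{lem:var}
Let $\varphi$ and $J\succ0$ be nonrandom, with $\sup_y|J^{-1/2}\varphi(y)|\le C\sqrt L$, and let $W=\Var_P(\varphi)+\tau J$. Uniformly over all $\hat\varphi$ and symmetric $\hat J$ such that
\begin{equation}\label{eq:close}
\sup_y|J^{-1/2}(\hat\varphi-\varphi)(y)|+\|J^{-1/2}\hat JJ^{-1/2}-I\|\le CL^{-1/4},
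\end{equation}
the matrix $\hat W=\Var_{P_n}(\hat\varphi)+\tau\hat J$ satisfies $W^{-1/2}\hat WW^{-1/2}=I+o_P(1)$.
\end{lemma}

\noindent{\bf Proof.}
We may take $J=I$. By Chebyshev's inequality, $\|\Var_{P_n}(\varphi)-\Var_P(\varphi)\|=O_P(L/\sqrt n)$. Replacing $\varphi$ by $\hat\varphi$ changes the sample standard deviation in any unit direction $v$ by at most $CL^{-1/4}$. So $(v^T\hat Wv)^{1/2}-(v^TWv)^{1/2}=O_P(L^{-1/4})$ uniformly in $v$. Finally, $(v^TWv)^{1/2}\ge\sqrt\tau=L^{-1/8}$. $\Box$

\paragraph{Proof of Theorem~\ref{thm:cover}.}
The mean of $m$ independent centered vectors of norm at most 2 in a separable Hilbert space has norm greater than $s$ with probability at most $2e^{-ms^2/8}$ \citep[Theorem 3.5]{pinelis}. Here $ms^2=L^2$. So with probability tending to one,
\begin{equation}\label{eq:sim}
\|\tilde\mu_\psi-\mu_\psi\|\le s
\end{equation}
for all $\psi$ in $\cG\cup\{\theta^*\}$ and all their neighbors $\psi\pm te_j$ in $\Theta$. We condition on any simulations that satisfy (\ref{eq:sim}). We also work on the event $\|\Delta\|+s\le L/\sqrt n$, whose probability tends to one because $s\le\ep_n$.

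{\em Step 1 of the algorithm.} By (\ref{eq:lip}), uniformly over these $\psi$,
\begin{equation}\label{eq:unif}
|D(P_n,\tilde P_\psi)-D(P,P_\psi)|\le\ep_n+C\sqrt L(\|\Delta\|+s)\le CL^{3/2}/\sqrt n.
\end{equation}
So for large $n$, Step 1 does not reject $\theta^*$, and (\ref{eq:level}) holds.

{\em The population value of the statistic.} It remains to bound the probability that $\theta^*$ reaches Step 3 and is rejected. We may assume that $\sigma>0$, since otherwise (\ref{eq:check}) fails. Let $r=\mu_P-\mu_{\theta^*}$, $x=(r,S_P)$, $A=A_x$ and $f=F(x)$. Let $J$ and $\varphi$ be given by (\ref{eq:phi}) at $(x,U)$. Given the simulations, these are nonrandom. Since $A^{-1/2}UJ^{-1/2}$ is an isometry,
\begin{equation}\label{eq:iso}
|J^{-1/2}U^*v|\le\|A^{1/2}v\|\quad\text{for all }v\in\cH.
\end{equation}
We claim that (\ref{eq:check}) implies
\begin{equation}\label{eq:null}
|J^{-1/2}U^*f|\le C\ep_n.
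\end{equation}
If $D(x)\le\ep_n$, this follows from (\ref{eq:iso}) and Lemma~\ref{lem:lin}(a). Otherwise $A=S_P+\lambda(D(x))$ and (\ref{eq:relfit}) applies. With (\ref{eq:sim}), it gives
$$
\ip{\delta_j^\pm}f\le\tfrac12L(b+2s)^2+2s\|f\|.
$$
Now $\pm tu_j=\delta_j^\pm-\frac12(\delta_j^++\delta_j^-)$, and $\|f\|\le L\|r\|\le L(\|\mu_{P_n}-\tilde\mu_{\theta^*}\|+L/\sqrt n)$. So by (\ref{eq:check}),
$$
t|\ip{u_j}f|\le\tfrac12L(b+2s)^2+(2s+w/2)\|f\|\le CL\,\frac{t\sigma}{L^2\sqrt n}=Ct\sigma\ep_n.
$$
Since $J\succeq(\sigma^2/2)I$, this proves (\ref{eq:null}).

{\em The sampling error.} We have $\hat x-x=\Delta+(\mu_{\theta^*}-\tilde\mu_{\theta^*},0)$ and $U^*\dot F_x\Delta=(P_n-P)\varphi$. By Lemma~\ref{lem:lin}, (\ref{eq:iso}) and (\ref{eq:null}), when Step 3 is reached,
$$
\bigl|J^{-1/2}\{U^*F(\hat x)-(P_n-P)\varphi\}\bigr|\le C\ep_n+C\sqrt L\,s+CL^{-1/4}\|\Delta\|=O_P(L^{-1/4}n^{-1/2}).
$$
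Lemma~\ref{lem:lin} and (\ref{eq:iso}) also give $\sup|J^{-1/2}\varphi|\le C\sqrt L$ and (\ref{eq:close}), so Lemma~\ref{lem:var} applies. Since $\|W^{-1/2}J^{1/2}\|\le L^{1/8}$, we get
$$
\sqrt{T(\theta^*)}=(1+o_P(1))|Z_n|+o_P(1),\qquad Z_n=\sqrt n\,W^{-1/2}(P_n-P)\varphi.
$$
The function $W^{-1/2}\varphi$ is bounded by $CL=o(\sqrt n)$, and its covariance is at most $I$. Every subsequence has a further subsequence along which this covariance converges to some $V\preceq I$. There $Z_n\rightsquigarrow N(0,V)$ by Lindeberg's theorem. The squared norm of the limit is stochastically at most $\chi^2_d$. So the rejection probability has limit superior at most $\alpha$. The sequence of problems and of simulations was arbitrary, so the bound is uniform. $\Box$

\paragraph{Proof of Theorem~\ref{thm:shape}.}
Constants now depend on the model. By (R2), there is a closed ball around $\theta_0$ on which the first three derivatives of $\mu_\theta$ are bounded, $\dot\mu_\theta$ has smallest singular value at least $c$, and $\|\mu_\theta-\mu_{\theta'}\|\ge c|\theta-\theta'|$. With (R1), this gives $\|\mu_\theta-\mu_{\theta_0}\|\ge c|\theta-\theta_0|$ on all of $\Theta$.

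A projection $\theta^*$ exists by continuity. Lemma~\ref{lem:basic}(a) gives $\ep^*\le\rho/\sqrt{\lambda(\rho)}$ and $\|\mu_{\theta^*}-\mu_{\theta_0}\|\le\rho+\sqrt2\ep^*$. This proves the bound in (a). By taking $\rho_1$ small, we make $\ep^*$ as small as we like, and we keep all the parameter values considered below in the interior of the ball.

Write $\dot\mu=\dot\mu_{\theta^*}$, $\ep=\ep_{x^*}$, $\lambda=\lambda(\ep)$, $A=A_{x^*}$ and $f=F(x^*)$. For another value $\theta$, write $h=\theta-\theta^*$, $r_\theta=\mu_P-\mu_\theta$ and $x_\theta=(r_\theta,S_P)$. Note that $cI\preceq J\preceq CLI$, and that (\ref{eq:iso}) holds with $U=\dot\mu$. If $\ep^*>\ep_n$, then Lemma~\ref{lem:basic}(b) gives $\dot\mu^*f=0$. Otherwise $a_{x^*}=0$ and $\|A^{1/2}f\|\le\ep_n$. In both cases,
\begin{equation}\label{eq:foc}
|J^{-1/2}\dot\mu^*f|\le\ep_n,\qquad\dot\mu^*\dot F_{x^*}(\dot\mu h,0)=Jh.
\end{equation}

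{\em Part 1: a bound on $\Sigma$.} Let $g=A^{-1}\dot\mu$. Then $P[gg^T]=\dot\mu^*A^{-1}S_PA^{-1}\dot\mu\preceq J$. By (\ref{eq:main}), $\sup|J^{-1/2}(\varphi-g)|\le C\sqrt{\lambda_0(\ep)}$. Also $\|H-J\|\le C\|f\|\le C\sqrt{\lambda_0(\ep)}$. So for small $\rho_1$ and large $n$, $H$ is invertible and
\begin{equation}\label{eq:Sigma}
c\tau J^{-1}\preceq\Sigma\preceq\bigl(1+C\sqrt{\lambda_0(\ep)}+C\tau\bigr)J^{-1}\preceq CI.
\end{equation}

{\em Part 2: there are no other stationary points nearby.} We claim that, for small $\rho_1$,
\begin{equation}\label{eq:grow}
|\dot\mu_\theta^*F(x_\theta)|\ge c|h|\qquad\text{if }\ep^*>\ep_n\text{ and }D(x_\theta)\le4\ep^*.
\end{equation}
Here $\ep=\ep^*$, $\|r_\theta\|\le C\ep$ and $|h|\le C\ep$. Since $\dot\mu^*A^{-1}r_{\theta^*}=0$,
\begin{equation}\label{eq:fixed}
|\dot\mu_\theta^*A^{-1}r_\theta+Jh|
=\bigl|(\dot\mu_\theta-\dot\mu)^*A^{-1}r_\theta+\dot\mu^*A^{-1}(r_\theta-r_{\theta^*}+\dot\mu h)\bigr|\le C(\ep/\lambda)|h|.
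\end{equation}
We must also account for the change in the ridge. Let $\ep'=D(x_\theta)\in[\ep,4\ep]$. Then
$$
\ep'\le\|A^{-1/2}r_\theta\|\le\ep+|J^{1/2}h|+C|h|^2/\sqrt\lambda\le\ep+C|J^{1/2}h|.
$$
By (\ref{eq:sched}), $\lambda(4\ep)\le4\lambda$, and so $\lambda(\ep')-\lambda\le4\lambda\,\lambda_0(4\ep)(\ep'-\ep)/\ep$. The resolvent identity now gives
$$
\|A^{1/2}\{F(x_\theta)-A^{-1}r_\theta\}\|=(\lambda(\ep')-\lambda)\|A^{-1/2}F(x_\theta)\|
\le(\lambda(\ep')-\lambda)\frac{\ep'}\lambda\le C\lambda_0(4\ep)|J^{1/2}h|.$$
Moreover $\|A^{-1/2}\dot\mu_\theta J^{-1/2}\|\le1+C|h|/\sqrt\lambda\le C$. Combining these bounds with (\ref{eq:fixed}),
$$
|J^{-1/2}\dot\mu_\theta^*F(x_\theta)+J^{1/2}h|\le C\{\ep/\lambda+\lambda_0(4\ep)\}|J^{1/2}h|\le\tfrac12|J^{1/2}h|,
$$
which proves (\ref{eq:grow}).

Uniqueness follows. If $\ep^*=0$, use the injectivity of $\mu_\theta$ on the ball. If $\ep^*>0$, choose $n$ with $\ep_n<\ep^*$. Any projection $\theta$ has $\dot\mu_\theta^*F(x_\theta)=0$, so $h=0$ by (\ref{eq:grow}).

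{\em Part 3: the check is passed.} We work on the events used in the proof of Theorem~\ref{thm:cover}. Let $\kappa=\ep^*+L^2/\sqrt n$ and
$$
\mathcal N=\{\theta\in\cG:\ D(x_\theta)\le\ep^*+3L^2/\sqrt n\}.
$$
The grid has a point within $t$ of $\theta^*$. So (\ref{eq:level}) and (\ref{eq:lip}) give $\hat C\cap\cG\subset\mathcal N$. For $\theta\in\mathcal N$, we have $|h|\le C\kappa$, $\|\mu_{P_n}-\tilde\mu_\theta\|\le C\kappa$ and $\|F(\hat x)\|\le C\sqrt L\,\kappa$. From (\ref{eq:m}),
$$
s\le tL^{-5},\qquad s\kappa\le C/(nL^6)=Ct^2.
$$
Taylor's theorem and (\ref{eq:sim}) give $b\le Ct$, $w\le C(t^2+s)$ and $\|U-\dot\mu_\theta\|\le C(t+s/t)$, so that $\sigma\ge c$. The left side of (\ref{eq:check}) is at most $Ct^2$, and the right side is at least $cLt^2$. Hence (\ref{eq:check}) holds throughout $\mathcal N$ for large $n$. We also have
\begin{equation}\label{eq:U}
|(U-\dot\mu_\theta)^*F(\hat x)|\le C\sqrt L(t\kappa+s\kappa/t)\le C\sqrt L\,t.
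\end{equation}

{\em Part 4: localization.} We show that every accepted $\theta\in\mathcal N$ has $|h|\le CL^2/\sqrt n$. If $\ep^*\le L^2/\sqrt n$, this follows from $|h|\le C\kappa$. Otherwise (\ref{eq:grow}) applies. Lemma~\ref{lem:lin}(a) gives $\|\hat W\|\le CL^2$, so acceptance implies $|U^*F(\hat x)|\le CL/\sqrt n$. By (\ref{eq:U}) and Lemma~\ref{lem:lin}(b),
$$
c|h|\le|\dot\mu_\theta^*F(x_\theta)|\le CL/\sqrt n+C\sqrt L\,t+CL(\|\Delta\|+s)\le CL^2/\sqrt n.
$$

{\em Part 5: expansion of the statistic.} The following bounds are uniform over $\theta\in\mathcal N$ with $|h|\le L^3/\sqrt n$. We have
$$
\hat x-x^*=\Delta-(\dot\mu h,0)+O(|h|^2+s),
$$
so Lemma~\ref{lem:lin}(c) applies at $x^*$. With (\ref{eq:foc}), it gives
$$
J^{-1/2}\{\dot\mu^*F(\hat x)-(P_n-P)\varphi+Jh\}=O_P(L^{-1/4})(n^{-1/2}+|h|).
$$
By Taylor's theorem and Lemma~\ref{lem:lin}(b), $(\dot\mu_\theta-\dot\mu)^*F(\hat x)=(J-H)h+O(L^7/n)$. Let $\bar\theta=\theta^*+H^{-1}(P_n-P)\varphi$. Adding these two expansions and using (\ref{eq:U}),
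$$
J^{-1/2}\{U^*F(\hat x)-H(\bar\theta-\theta)\}=O_P(L^{-1/4})(n^{-1/2}+|h|).
$$
Since $\|U-\dot\mu\|\le CL^{-5}$, Lemma~\ref{lem:lin} gives (\ref{eq:close}), and so Lemma~\ref{lem:var} applies. By (\ref{eq:Sigma}), $\bar\theta-\theta^*=O_P(n^{-1/2})$ and $|h|\le C|\Sigma^{-1/2}(\theta-\bar\theta)|+O_P(n^{-1/2})$. Using $\|W^{-1/2}J^{1/2}\|\le L^{1/8}$ once more, we obtain
\begin{equation}\label{eq:T}
\sqrt{T(\theta)}=(1+o_P(1))\sqrt n\,|\Sigma^{-1/2}(\theta-\bar\theta)|+o_P(1).
\end{equation}

Now consider any $\theta\in\cG$ for which $\sqrt n|\Sigma^{-1/2}(\theta-\bar\theta)|$ is below a fixed constant. It has $|h|=O_P(n^{-1/2})$. By (\ref{eq:lip}) and (\ref{eq:unif}), with probability tending to one all such points lie in $\mathcal N$ and pass Step 1. Together with Parts 3 and 4, (\ref{eq:T}) then proves (c) with $\bar\theta$ in place of $\hat\theta$.

{\em Part 6: the estimators.} By (\ref{eq:lip}), $D(P,P_{\hat\theta})\le\ep^*+L^2/\sqrt n$. So the bounds in Parts 3 to 5 also hold at $\hat\theta$, if we use the exact embedding $\mu_{\hat\theta}$ and take $U=\dot\mu_{\hat\theta}$. Since $\hat\theta$ is an interior projection of $P_n$, the argument for (\ref{eq:foc}) gives $|\hat J^{-1/2}U^*F(\hat x)|\le\ep_n$. The statistic at $\hat\theta$ is therefore at most $n\ep_n^2/\tau\to0$. By Part 4 and (\ref{eq:T}),
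$$
\sqrt n\,\Sigma^{-1/2}(\hat\theta-\bar\theta)=o_P(1).
$$
This proves the expansion of $\hat\theta$ and completes (c).

Finally, (\ref{eq:Sigma}) gives $\sqrt n\,t\|\Sigma^{-1/2}\|\to0$. So the grid point nearest to $\bar\theta$ is accepted with probability tending to one, and it has $T=o_P(1)$. The minimizer of $T$ over $\hat C\cap\cG$ then has $T=o_P(1)$ as well, and (\ref{eq:T}) gives its expansion. $\Box$

\paragraph{Proof of Theorem~\ref{thm:eff}.}
Write $P_0=P_{\theta_0}$. Functions in $\cH$ are bounded, so differentiability in quadratic mean gives $\dot\mu_{\theta_0}^*v=P_0[\dot\ell v]$ for all $v\in\cH$. In particular, $I_0$ is nonsingular by (R2).

(a) Here $\ep^*=0$ and $f=0$. So $H=J$ and $\varphi=g=(S_{P_0}+\lambda_n)^{-1}\dot\mu_{\theta_0}$, where $\lambda_n=\lambda(\ep_n)\to0$. The function $g_j$ minimizes
$$
P_0(\dot\ell_j-v)^2+\lambda_n\|v\|^2
$$
over $v\in\cH$. Since $\cH$ is dense in $L_2(P_0)$, the minimum tends to zero, and $g\to\dot\ell$ in $L_2(P_0)$. Therefore $J=P_0[\dot\ell g^T]\to I_0$, $\Var_{P_0}(g)\to I_0$, and $\sqrt n(P_n-P_0)(g-\dot\ell)=o_P(1)$. Now apply Theorem~\ref{thm:shape}(b).

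(b) The kernel is bounded and continuous, so $\MMD(P^{(n)},P_0)\to0$. Hence $\ep=\ep_{x^*}\to0$ and $\theta^*\to\theta_0$. Fix $v=(v_1,\ldots,v_d)\in\cH^d$. The variational formula in (\ref{eq:ridge}) gives, for $z\in\mathbb R^d$,
$$
z^TJz\ge2\ip{\dot\mu_{\theta^*}z}{z^Tv}-P^{(n)}(z^Tv)^2-\lambda(\ep)\|z^Tv\|^2.
$$
The $v_j$ are bounded and continuous. So, uniformly over unit vectors $z$, the right side converges to $z^TI_0z-P_0\{z^T(\dot\ell-v)\}^2$. Taking $v$ close to $\dot\ell$ in $L_2(P_0)$ shows that $J\succeq(1-o(1))I_0$. The result follows from (\ref{eq:Sigma}). $\Box$

\paragraph{Proof of Theorem~\ref{thm:integral}.}
For $|\theta|,|z|\le1/2$, let
$$
G(\theta,z)=\frac14\sum_{i,j\in\{-1,1\}}\Gamma\bigl(1,(1+i\theta)(1+jz)\bigr).
$$
This function is continuous, with $G(0,0)=0<G(0,1/2)$. Choose $\omega\ge\pi$ so large that $G(\pi/(2\omega),0)<G(0,1/2)$. Then $G(\theta,\frac12\cos\omega\theta)$ has a minimizer $\theta'\ne0$.

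Divide each half of $[0,1]$ into $k$ pairs of equal cells. Let $\xi(y)$ be $1$ on one cell of each pair and $-1$ on the other, with the choices made by independent fair coins. Define a second simulator by
$$
p_\theta^\xi(y)=p_\theta(y)\Bigl\{1+\tfrac12\xi(y)\cos\omega\theta\Bigr\}.
$$
These are densities with values in $[1/4,9/4]$. The discrepancy between $p_0$ and $p_\theta^\xi$ is $G(\theta,\frac12\cos\omega\theta)$. So, for every $\xi$, the confidence set contains $\theta'$ with probability at least $1-\alpha$ when the data come from $p_0$ and the simulator is $p^\xi_\theta$.

Average over $\xi$. The two simulators give the same probability to each pair of cells. When a pair is visited for the first time, its coin is independent of the past, so the draw is uniform on that pair under both simulators. The two experiments can therefore be coupled until some pair is visited twice. With at most $N$ simulations, this has probability at most $N^2/k$. Let $k\to\infty$. $\Box$

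\paragraph{Proof of Theorem~\ref{thm:bounded}.}
The model is regular at zero, so $\MMD(P_\theta,P_0)\ge c'|\theta|$ for some $c'>0$. Also $\MMD(P_n,P_{\hat\theta})\le(C/c)\MMD(P_n,P_0)$. By the triangle inequality, $|\hat\theta|\le M\,\MMD(P_n,P_0)$ for a constant $M$.

Fix $z>8M$ and let $v(y)=\mathrm{sign}(y)\,\mathbb I\{|y|>z\}/P_0(|Y|>z)$. For large $n$, define $P^{(n)}$ by $dP^{(n)}=(1+v/\sqrt n)\,dP_0$. Since $P_0|v|=1$, we have $\MMD(P^{(n)},P_0)\le n^{-1/2}$. So under $P^{(n)}$, the mean of $\sqrt n\,\MMD(P_n,P_0)$ is at most 2. By Markov's inequality,
$$
\Pr(\sqrt n|\hat\theta|>8M)\le1/4.
$$
Suppose that $\hat\theta=\overline Y+o_P(n^{-1/2})$ under $P_0$. The likelihood ratio of the two product measures has bounded second moment, so the same expansion holds under $P^{(n)}$. There $\sqrt n\,\overline Y\rightsquigarrow N(P_0[Yv],1)$, and $P_0[Yv]>z>8M$. The probability in the last display then has limit at least $1/2$, which is a contradiction. $\Box$

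\end{document}
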